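# Factored Markov Decision Processes of Low Rank Are Factorizable

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic factorization of order $m$ reduces policy evaluation in a Markov decision process (MDP) to a problem with $m$ states. The smallest possible order, the stochastic rank, is in general not bounded by any function of the ordinary rank. This paper shows that the gap between the two becomes almost polynomial in *factored* MDPs, whose next-state variables are independent given the current state and action. If the variables are binary and the transition probabilities have rank $d$, there is an exact stochastic factorization of order $d^{O(\log\log d)}$. The bound does not depend on the number of variables, the number of actions, or the density of the underlying network, and it extends to variables with any fixed number of values. The paper also gives polynomial bounds for sparse networks and for dynamics driven by a few features. Conversely, order $d^{1.26}$ is sometimes necessary, and one chain of arcs among the next-state variables rules out every bound in terms of $d$.

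## 1. Introduction

Large decision problems can usually be solved only when they have some regularity. One common regularity is that the state consists of variables that are redrawn independently at each step. A model of this kind is called *factored* (Boutilier et al., 1995). Another is that every transition can be routed through a small set of artificial states. Barreto, Pineau, and Precup (2014) call such a model *factorizable*, and their algorithm, policy iteration based on stochastic factorization (PISF), evaluates policies on the artificial states alone.

Barreto et al. (2014, Section 5.3.3) regard the two properties as orthogonal in principle. This paper asks whether they really are: *does being factored make an MDP easier to factorize?*

There are two obstacles to a small stochastic factorization. The first is linear, since the number of artificial states is at least the rank of the transition matrix. The second is that the factors must be nonnegative. In general the second obstacle is much the larger. Matrices of rank three can require arbitrarily many artificial states, and the exact number is NP-hard to compute (Vavasis, 2009).

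The main result is that in a factored MDP the linear obstacle is almost the only one. With binary variables, rank $d$ implies an exact stochastic factorization of order
$$d^{O(\log\log d)}.$$
Thus, a model with $n$ variables and rank polynomial in $n$ can have its $2^n$ states replaced by $n^{O(\log\log n)}$ artificial ones with no loss of optimality. The closest earlier results yield a bound exponential in $d$.

Section 2 fixes the terminology. Section 3 bounds the nonnegative rank of a matrix of products, which is the technical core of the paper. Section 4 applies this bound to MDPs and examines its limits. Section 5 discusses related work, and Section 6 concludes.

## 2. Background

This section collects the notation and definitions used below.

### 2.1 Notation

Matrices are written in boldface. Products and inequalities between vectors are entrywise, and an integer in place of a vector stands for a constant vector. For $z=(z_1,\dots,z_n)$, the symbol $z^\alpha$ denotes $\prod_i z_i^{\alpha_i}$, with $0^0=1$. The indicator vector of a set $T$ is $1_T$. The logarithm $\log$ is binary and $\ln$ is natural. All constants hidden by $O(\cdot)$ are absolute.

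### 2.2 Stochastic Factorization

**Definition 1.** *A* stochastic factorization *of order $m$ of a row-stochastic matrix $\mathbf P$ is an identity $\mathbf P=\mathbf{DK}$ in which both factors are row-stochastic and $\mathbf K$ has $m$ rows. The least such $m$ is the* stochastic rank $\mathrm{srk}(\mathbf P)$.

The *nonnegative rank* $\mathrm{rk}_+(\mathbf A)$ is the least number of nonnegative rank-one matrices that sum to $\mathbf A$. For stochastic matrices it equals the stochastic rank (Cohen & Rothblum, 1993, Thm. 3.2). It does not increase when rows or columns are deleted, repeated, or multiplied by nonnegative scalars. If a matrix is partitioned into blocks, its nonnegative rank is at most the sum of theirs.

Given a finite MDP with states $S$ and actions $A$, let $\mathbf P$ be the $|S||A|\times|S|$ matrix obtained by stacking the transition matrices $\mathbf P^a$. Let $\mathbf r$ be the corresponding vector of expected rewards. An *exact factorization of the MDP* is a stochastic factorization $\mathbf P=\mathbf{DK}$ together with a vector $\bar{\mathbf r}$ such that $\mathbf r=\mathbf D\bar{\mathbf r}$. Given one of order $m$, PISF finds an optimal discounted policy and solves only linear systems of size $m$ (Barreto et al., 2014, Prop. 3).

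### 2.3 Factored MDPs

**Definition 2.** *An MDP is* factored *if $S=S_1\times\dots\times S_n$ and*
$$P^a(s'\mid s)=\prod_{i=1}^n p_i(s'_i\mid s,a),$$
*where each $p_i(\cdot\mid s,a)$ is a probability distribution on $S_i$.*

It is often also assumed that each $p_i$ depends on only a few variables of $s$, called the *parents* of variable $i$. This assumption is made only in Proposition 6.

## 3. Factoring a Matrix of Products

This section proves the bound on which the main result rests.

**Definition 3.** *Let $z_1,\dots,z_n$ be real functions on a finite nonempty set $X$. Their* matrix of products $\mathbf Z$ *has entries $z^y(x)$, for $x\in X$ and $y\in\{0,1\}^n$. For a vector $\sigma$ of positive integers, $V(\sigma)$ is the span of the functions $z^\alpha$ with $0\le\alpha<\sigma$, and $h(\sigma)=\dim V(\sigma)$.*

Note that $\mathrm{rk}(\mathbf Z)=h(2)$. The function $h$ is nondecreasing in $\sigma$, and it cannot increase when $X$ is restricted or some of the $z_i$ are dropped.

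When the $z_i$ are positive, the entries of $\mathbf Z$ are $\exp\langle\theta(x),y\rangle$, where $\theta_i=\ln z_i$. The plan is to cut $\mathbf Z$ into few blocks on which the exponent is nearly a function of $x$ plus a function of $y$. Section 3.1 shows that such blocks are easy to factor, and the later subsections construct them.

### 3.1 Blocks That Are Nearly of Rank One

**Proposition 1.** *Let $\mathbf A$ have entries $\exp\sum_{j=1}^k f_j(x)g_j(y)$, where $|f_j(x)g_j(y)|\le\varepsilon_j$ and $\sum_j\sqrt{\varepsilon_j}\le 1/5$. If $\mathrm{rk}(\mathbf A)\le d$, then $\mathrm{rk}_+(\mathbf A)\le 6d$.*

*Proof.* Let $\|\cdot\|$ denote the largest absolute entry. Expanding the exponentials gives $\mathbf A=\sum_{\nu\in\mathbb N^k}\mathbf A_\nu$, where $\mathbf A_\nu$ has entries $\prod_j(f_jg_j)^{\nu_j}/\nu_j!$. Each $\mathbf A_\nu$ has rank at most one and norm at most $\varepsilon^\nu$, and $\mathbf A_0$ is the all-ones matrix. Moreover,
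$$\sum_{\nu\ne0}\sqrt{\varepsilon^\nu}=\prod_j\big(1-\sqrt{\varepsilon_j}\big)^{-1}-1\le\frac14 .$$
Call $\nu\neq0$ large if $\sqrt{\varepsilon^\nu}\ge1/d$. There are at most $d/4$ large terms, and their norms sum to at most $1/4$. The sum $\mathbf T$ of the other terms with $\nu\ne0$ satisfies $\|\mathbf T\|\le1/(4d)$. Since $\mathbf T$ is also $\mathbf A-\mathbf A_0$ minus the large terms, its rank is at most $d+1+d/4\le 9d/4$.

Choose rows of $\mathbf T$ that form a basis of its row space of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\mathbf T$ is a sum of at most $9d/4$ rank-one matrices of norm at most $1/(4d)$.

The entries of $\mathbf A$ can therefore be written as $1+\sum_i c_i\,a_i(x)b_i(y)$. There are at most $5d/2$ terms, with $|a_i|,|b_i|\le1$, $c_i\ge0$, and $\sum_ic_i\le\frac14+\frac9{16}<1$. The identity
$$1+ab=\tfrac12(1+a)(1+b)+\tfrac12(1-a)(1-b)$$
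turns each $c_i(1+a_ib_i)$ into two nonnegative terms of rank at most one. The constant $1-\sum_ic_i$ adds one more, for a total of at most $5d+1$. $\square$

### 3.2 Growth of the Polynomial Spaces

The rank of $\mathbf Z$ concerns only multilinear monomials. The next proposition shows that it also constrains higher degrees.

**Proposition 2.** *Let $V=V(2)$ and $d=h(2)$.*

*(i) $h(\sigma\sigma')\le h(\sigma)h(\sigma')$. In particular, $h(k)\le d^{\lceil\log k\rceil}$ for every integer $k\ge 1$.*

*(ii) If $e_i$ is the codimension in $V$ of $\{f\in V:z_if\in V\}$, then $\sum_ie_i\le d\log d$.*

*(iii) If $\sigma\ge2$, then $h(\sigma)\le d\cdot\max_{|T|\le\log d}h(\sigma_T)$, where $\sigma_T$ equals $\sigma$ on $T$ and $1$ elsewhere.*

*Proof.* Fix $\sigma$. Let $F_1,F_2,\dots$ be a basis of the polynomials in indeterminates $\zeta_1,\dots,\zeta_n$ that have exponents below $\sigma$ and vanish at all the points $z(x)$. Form the matrix $(\partial^\alpha F_j)$, with rows $\alpha\in\mathbb N^n$ in graded lexicographic order. Call $\alpha$ a *pivot* if its row is not in the span of the earlier rows over the field of rational functions.

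Differentiating a dependence of row $\alpha$ on earlier rows with respect to $\zeta_i$ gives a dependence of row $\alpha+1_{\{i\}}$ on earlier rows. So the non-pivots are closed upward.

Choose $c\in\mathbb R^n$ at which no nonzero minor of these matrices vanishes, for any $\sigma$. This excludes only countably many proper algebraic sets. Evaluation at $c$ then preserves the pivots. Consequently, the pivots are exactly the exponents of the lowest terms of nonzero vanishing polynomials expanded in powers of $\zeta-c$. Define
$$B(\sigma)=\{\beta:\ 0\le\beta<\sigma,\ \ \sigma-1-\beta\text{ is not a pivot}\}.$$
This set is closed downward. The functions $(z-c)^{\sigma-1-\beta}$ with $\beta\in B(\sigma)$ form a basis of $V(\sigma)$, since they are independent and there are $h(\sigma)$ of them. Multiplying a vanishing polynomial by $(\zeta-c)^{\sigma'-\sigma}$ shows, by contraposition, that
$$\beta<\sigma\le\sigma'\ \text{ and }\ \beta\in B(\sigma')\quad\Longrightarrow\quad\beta\in B(\sigma).\tag{1}$$

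For (i), write $\beta\in B(\sigma\sigma')$ as $\beta'+\sigma\beta''$, with $0\le\beta'<\sigma$ and $0\le\beta''<\sigma'$. Both vectors are at most $\beta$, so both lie in $B(\sigma\sigma')$. By (1), $\beta'\in B(\sigma)$ and $\beta''\in B(\sigma')$.

For (ii), note that $B(2)$ is closed downward and has $d$ elements. Each of them thus has at most $\log d$ nonzero entries. If $\beta\in B(2)$ and $\beta_i=0$, deleting the factor $z_i-c_i$ from $(z-c)^{1-\beta}$ leaves a function $f$ with $f,z_if\in V$. These functions are independent. Hence $e_i\le|\{\beta\in B(2):\beta_i=1\}|$, and summing over $i$ gives the claim.

For (iii), let $\beta\in B(\sigma)$ have support $T$. Then $1_T\in B(2)$, by downward closure and (1). So at most $d$ supports occur, each of size at most $\log d$. The basis functions with support $T$ are independent, and each is the same fixed function times an element of $V(\sigma_T)$. There are therefore at most $h(\sigma_T)$ of them. $\square$

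### 3.3 Splitting the Rows

Section 3.4 will use degrees polynomial in the number of variables, for which part (i) above gives only $d^{O(\log n)}$. A much better estimate holds once $X$ is split into a few parts.

**Proposition 3.** *Suppose that all $z_i\ge0$ and $h(2)\le d$. Let $L\ge\max(64,\log d)$ be an integer. Then $X$ can be partitioned into at most $d^4$ parts with the following property. On each part, after some constant functions are dropped, the remaining ones are strictly positive and can be numbered $z_1,\dots,z_n$ so that $n\le d^2$ and*
$$h(L,2L,\dots,nL)\le d^{10\log L}.\tag{2}$$

*Proof.* First split $X$ according to the set $T=\{i:z_i(x)>0\}$. Pick a point $x_T$ for each $T$ that occurs. Since $z^{1_{T'}}(x_T)\neq0$ exactly when $T'\subseteq T$, these points give a nonsingular triangular submatrix of $\mathbf Z$. So there are at most $d$ parts. On each, drop the zero functions.

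Next, on each part, consider the functions with $e_i=0$. Multiplication by them preserves $V$, and $1\in V$, so every polynomial in them lies in $V$. They therefore take at most $d$ joint values. Split according to these values and drop these functions. By Proposition 2(ii), at most $d\log d\le d^2$ functions remain.

Call a set *good* if (2) holds on it for some numbering. Subsets of good sets are good. It now suffices to show, by induction on $d'\le d$, that a set on which $h(2)=d'$ is covered by at most $d'^2$ good sets. If $d'=1$, all functions are constant and the set is good.

Let $d'\ge2$. Number the functions so that $e_1\ge e_2\ge\cdots$, with $V$ and the $e_t$ computed on the current set. Then $e_t\le d'L/t$. Put
$$\tau_t=\lfloor t^{1/3}/(4L)\rfloor,\qquad F_t=\{f:\ z_t^jf\in V\text{ for }0\le j\le\tau_t\}.$$
Each successive condition requires $z_t^{j-1}f$ to lie in a subspace of $V$ of codimension $e_t$. So $F_t$ has codimension at most $\tau_te_t\le d't^{-2/3}/4$ in $V$.

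Let $X_t$ be the common zero set of $F_t$. The restriction of $V$ to $X_t$ has dimension at most this codimension. By induction, the sets $X_t$ are together covered by at most $\frac1{16}d'^2\sum_tt^{-4/3}\le d'^2/4$ good sets.

It remains to show that the set $X'$ of points outside every $X_t$ is good. From here on, work on $X'$. A generic $f_t\in F_t$ has no zero there. Put $\sigma_t=\tau_t+2$, so that $f_tz_t^j\in V(3)$ for $j<\sigma_t$. For $|T|\le L$, multiplication by $\prod_{t\in T}f_t$ therefore injects $V(\sigma_T)$ into $V(3L)$. Parts (i) and (iii) of Proposition 2 give $h(\sigma)\le d^{1+\lceil\log 3L\rceil}$. Finally, $Lt\le64L^4\sigma_t^3$, and so
$$h(L,2L,\dots,nL)\le h(64L^4)\,h(\sigma)^3\le d^{18+7\log L}\le d^{10\log L}.\qquad\square$$

### 3.4 Linear Relations Among the Logarithms

The next proposition converts linear dependences among monomials into approximate linear relations among the $\theta_i$. It finds enough relations that only a few classes of columns remain distinguishable.

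**Proposition 4.** *Let the $z_i$ be positive, with indices partitioned into groups $I_1,\dots,I_\lambda$. Suppose that integers $H,N_1,\dots,N_\lambda$ satisfy*
$$\max(64,\ \lambda,\ |I_\ell|,\ 8\log H)\le N_\ell\le H\quad\text{for all }\ell.$$
*Suppose also that $h(\sigma)\le H$ when $\sigma_i=N_\ell^{26}$ for $i\in I_\ell$. Then $X$ can be partitioned into $O(H^4)$ cells. For each cell and each $\ell$ there are $N_\ell^2$ vectors $u_{\ell j}$, supported on $I_\ell$, such that:*

*(i) on the cell, each $\langle u_{\ell j},\theta(x)\rangle$ is within $N_\ell^{-8}$ of a constant;*

*(ii) the set $\{0,\dots,N_\ell\}^{I_\ell}$ is covered by at most $3H^6$ translates of $2U_\ell$, where $U_\ell=\{\sum_jb_ju_{\ell j}:|b_j|\le1\}$.*

*Proof.* Steps 1–3 describe a random trial that produces at most $H$ cells and covers any given point with probability at least $1/2$. Step 4 combines several trials. The group index is omitted where possible.

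*Step 1: random exponents.* For each group and each $j\le N^2$, draw $\alpha_{j0},\dots,\alpha_{jH}$ independently and uniformly from the box $\{0,\dots,N^2-1\}^{I}$. A *selection* chooses two distinct indices $i,i'$ for every $j$ and sets $u_j=\alpha_{ji}-\alpha_{ji'}$. The claim is that, with probability at least $1-1/(4N)$, every selection satisfies (ii).

Fix a selection. The $u_j$ are independent, with a common law $\nu$. Let $W_j$ be the set of combinations of $u_1,\dots,u_j$ with coefficients in $\{-1,0,1\}$. The vectors with $u_j\notin W_{j-1}$ have distinct subset sums, and each coordinate of such a sum takes at most $N^4$ values. Hence there are at most $4N\log N\le N^2/2$ of these vectors.

If $\nu(W_{N^2})<H^{-6}$, it follows that at least $N^2/2$ of the events
$$\{u_j\in W_{j-1}\ \text{ and }\ \nu(W_{j-1})<H^{-6}\}$$
occur. Each has probability at most $H^{-6}$ given $u_1,\dots,u_{j-1}$. So $\nu(W_{N^2})<H^{-6}$ has probability at most $2^{N^2}H^{-3N^2}$. There are at most $(2H^2)^{N^2}$ selections. Thus all of them satisfy $\nu(W_{N^2})\ge H^{-6}$, except with probability at most $(4/H)^{N^2}\le1/(4N)$.

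This inequality implies (ii). By averaging, some translate of $W_{N^2}$ meets the box in a set $E$ of density at least $H^{-6}$. Take a maximal family of disjoint sets $y+E$ with $y\in\{0,\dots,N\}^I$. They lie in a box of side $N^2+N$, so there are at most $(1+1/N)^{|I|}H^6\le3H^6$ of them. By maximality, every $y$ differs from a chosen one by an element of $E-E\subseteq2U$.

If some selection in some group violates (ii), the trial returns no cells. This has probability at most $\sum_\ell1/(4N_\ell)\le1/4$.

*Step 2: centers.* For each group and each $j$, the $H+1$ functions $z^{\alpha_{ji}}$ lie in $V(\sigma)$. Fix a nontrivial relation $\sum_i\kappa_{ji}z^{\alpha_{ji}}=0$, and define the probability distribution
$$\mu_j^x(i)=\frac{|\kappa_{ji}|\,z^{\alpha_{ji}}(x)}{\sum_{i'}|\kappa_{ji'}|\,z^{\alpha_{ji'}}(x)}.$$
The relation says that the indices with $\kappa_{ji}>0$ have total mass $1/2$, as do those with $\kappa_{ji}<0$.

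Call $x$ and $x'$ *close* if $\sum_i\sqrt{\mu_j^x(i)\mu_j^{x'}(i)}\ge1-N^{-21}$ for every group and every $j$. Take a maximal set of points no two of which are close, and call them *centers*. Every point is close to a center.

There are at most $H$ centers. To see this, let $Q^x$ be the joint law of independent samples, $N^{22}$ from each $\mu_j^x$ of each group. Up to a normalization that depends only on $x$, the probability of any outcome is a constant times a monomial in $z(x)$. Its exponents are below $N^2\cdot N^{22}\cdot N^2=N^{26}$. The vectors $Q^x$ thus span a space of dimension at most $H$.

Two distinct centers fail to be close in some group, and for its value of $N$,
$$\sum_\omega\min\big(Q^x(\omega),Q^{x'}(\omega)\big)\le\sum_\omega\sqrt{Q^x(\omega)Q^{x'}(\omega)}\le(1-N^{-21})^{N^{22}}\le\frac1{4H}.$$
Suppose there were $H+1$ centers. Assign each outcome to one of them under which it is most likely, and let $\Omega_x$ be the set of outcomes assigned to $x$. The matrix $(Q^x(\Omega_{x'}))$ is stochastic, with off-diagonal entries at most $1/(4H)$. It is strictly diagonally dominant and so has rank $H+1$, a contradiction.

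*Step 3: cells.* For each center $x_0$, make a random selection in each group. For every $j$, draw $i$ from $\mu_j^{x_0}$ conditioned on $\kappa_{ji}>0$, and draw $i'$ from it conditioned on $\kappa_{ji'}<0$. The cell of $x_0$ consists of the points $x$ such that
$$|\langle u_{\ell j},\theta(x)-\theta(x_0)\rangle|\le N_\ell^{-8}\quad\text{for all }\ell,j.\tag{3}$$
It satisfies (i) by definition and (ii) by Step 1.

Let $x$ be close to $x_0$, and put $R(i)=\mu_j^x(i)/\mu_j^{x_0}(i)$ on the common support. The normalizations cancel in
$$\langle u_j,\theta(x)-\theta(x_0)\rangle=\ln R(i)-\ln R(i').$$
Under $\mu_j^{x_0}$, the mean of $(\sqrt R-1)^2$ is at most $2N^{-21}$. Under either conditional law it is at most $4N^{-21}$. By Markov's inequality, a draw satisfies $|\sqrt R-1|\le N^{-8}/8$ except with probability at most $256N^{-5}$. For such a draw, $|\ln R|\le N^{-8}/2$.

Hence (3) fails with probability at most $\sum_\ell512N_\ell^{-3}\le1/8$. Altogether, the trial covers $x$ with probability at least $1/2$.

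*Step 4: combining trials.* A trial has finitely many outcomes. Associate with each $x$ the set of outcomes that cover it. Given $k$ outcomes, which of them cover $x$ depends only on the position of $\theta(x)$ relative to at most $2H^4k$ hyperplanes, in dimension at most $H^2$. There are at most $(4H^4k+1)^{H^2}$ such positions. So the family of associated sets has VC-dimension $O(H^3)$.

The $\varepsilon$-net theorem (Haussler & Welzl, 1987) implies that a family of VC-dimension at most $v\ge1$, all of whose members have probability at least $1/2$, has a hitting set of size $O(v)$. Therefore $O(H^3)$ outcomes cover $X$. Shrinking their $O(H^4)$ cells gives a partition. $\square$

### 3.5 The Bound on the Nonnegative Rank

**Theorem 1.** *If $z_1,\dots,z_n$ are nonnegative and $\mathrm{rk}(\mathbf Z)\le d$, with $d\ge4$, then $\mathrm{rk}_+(\mathbf Z)\le d^{O(\log\log d)}$.*

*Proof.* Put $L=\lceil C_0\log^2d\rceil$ and $H=\lfloor d^{530\log L}\rfloor$. The absolute constant $C_0$ is chosen so that $L\ge\max(64,8\log H)$.

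Restrict attention to one part from Proposition 3. The dropped functions only rescale and repeat columns, so they can be ignored. If no functions remain, the part has nonnegative rank one. Otherwise, (2) and Proposition 2(i) give
$$h(\sigma)\le H\quad\text{for }\sigma_t=(Lt)^{53}.\tag{4}$$

*Relations within groups.* Let $N_0=0$, $N_\ell=L^{2^{\ell-1}}$, and $I_\ell=\{t\le n:N_{\ell-1}<t\le N_\ell\}$. Keep the nonempty groups. Since $n\le d^2$, there are at most $L$ of them, and each has $N_\ell\le\max(L,d^4)\le H$. Also $N_\ell\le(Lt)^2$ for $t\in I_\ell$. By (4), Proposition 4 applies. Fix one of its cells.

For each $\ell$, choose a maximal set $G_\ell\subseteq\{0,1\}^{I_\ell}$ such that no nontrivial combination of its elements with coefficients in $\{-1,0,1\}$ lies in $4U_\ell$. Then $|G_\ell|<L$. Otherwise, the $2^L$ subset sums of $L$ of its elements would lie in $\{0,\dots,N_\ell\}^{I_\ell}$, with no two in the same translate of $2U_\ell$. This is impossible because $2^L\ge H^8>3H^6$.

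Let $\mathbf G$ be the matrix whose columns are the elements of all the $G_\ell$. It has at most $L^2$ columns. By maximality, every $y\in\{0,1\}^n$ satisfies
$$y\in\mathbf G\,a(y)+\sum_\ell4U_\ell\tag{5}$$
for some vector $a(y)$ with entries in $\{-1,0,1\}$.

*Relations across groups.* Consider the functions $z^g$, where $g$ ranges over the columns of $\mathbf G$. If there are none, skip this step. A monomial in these functions with exponents below $L^{52}$ is a monomial in $z$ with exponents below $L^{53}$. By (4), Proposition 4 applies to them with a single group and $N=L^2$.

This splits the cell into $O(H^4)$ subcells. On each, there are $L^4$ vectors $u'_j$ such that every $\langle\mathbf Gu'_j,\theta(x)\rangle$ is within $L^{-16}$ of a constant. Moreover, the vectors $a(y)$ lie in at most $3H^6$ translates of $\{\sum_jb_ju'_j:|b_j|\le2\}$.

*The blocks.* Fix a subcell, and list all the vectors $u_{\ell j}$ and $\mathbf Gu'_j$ as $v_1,v_2,\dots$. By (5), the set $\{0,1\}^n$ splits into at most $3H^6$ classes. In each class,
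$$y=y_0+\sum_jb_j(y)v_j,\qquad|b_j(y)|\le4,$$
for a fixed real vector $y_0$. Let $c_j$ be the constant that approximates $\langle v_j,\theta(x)\rangle$. On the block formed by the subcell and the class,
$$z^y(x)=e^{\langle\theta(x),y_0\rangle}\cdot e^{\sum_jc_jb_j(y)}\cdot\exp\sum_j\big(\langle v_j,\theta(x)\rangle-c_j\big)b_j(y).\tag{6}$$
The first two factors are positive row and column scalings, so the third defines a matrix of rank at most $d$.

A group with parameter $N$ contributes $N^2$ terms to the last exponent, each bounded by $\varepsilon_j=4N^{-8}$. There are at most $L+1$ groups, all with $N\ge L$. Hence $\sum_j\sqrt{\varepsilon_j}\le2(L+1)/L^2<1/5$. By Proposition 1, the block has nonnegative rank at most $6d$.

Summing over parts, cells, subcells, and classes gives
$$\mathrm{rk}_+(\mathbf Z)\le d^4\cdot O(H^4)\cdot O(H^4)\cdot3H^6\cdot6d=d^{O(\log\log d)}.\qquad\square$$

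## 4. The Stochastic Rank of a Factored MDP

This section returns to decision processes. It proves the main result, sharpens it in two special cases, and shows what cannot be improved.

### 4.1 The General Bound

**Theorem 2.** *Consider a factored MDP with arbitrary rewards whose variables take at most $q\ge2$ values. If $\mathrm{rk}(\mathbf P)\le d$, with $d\ge2$, then the MDP has an exact factorization of order*
$$d^{O(q\log(q\log d))}.$$
*For fixed $q$ and $d\ge4$, this is $d^{O(\log\log d)}$, with a constant depending only on $q$.*

*Proof.* Let $X=S\times A$, and take the functions $z_{iv}(s,a)=p_i(v\mid s,a)$ for all variables $i$ and values $v$. The columns of $\mathbf P$ are among the columns of their matrix of products $\mathbf Z$.

A product that uses at most one function from each variable lies in the column space of $\mathbf P$, as one sees by summing out the unused variables. Every column of $\mathbf Z$ is an entrywise product of $q$ such products. Hence $\mathrm{rk}(\mathbf Z)\le d^q$, and Theorem 1 gives a stochastic factorization $\mathbf P=\mathbf{DK}$ of the stated order.

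Including the rewards at most doubles the order. Write $r(x)=w_xr_{\max}+(1-w_x)r_{\min}$ with $w_x\in[0,1]$. Replace each artificial state by two copies that have the same row of $\mathbf K$ and have rewards $r_{\max}$ and $r_{\min}$. Split each entry in row $x$ of $\mathbf D$ between the two copies in the proportions $w_x$ and $1-w_x$. $\square$

Thus, for fixed $q$, Gaussian elimination determines $\log\mathrm{srk}(\mathbf P)$ up to a factor of $O(\log\log d)$. With $n$ binary variables, the order is smaller than $|S|=2^n$ for ranks as large as $2^{cn/\log n}$, where $c>0$ is a constant and $n$ is large.

### 4.2 Two Cases with Polynomial Bounds

In many systems the variables interact through a few aggregate quantities, such as a total load or an average level of wear. The network is then dense, but the factor $\log\log d$ is not needed.

**Proposition 5.** *Consider a factored MDP with $n$ variables taking at most $q\ge2$ values. Suppose every $p_i(v\mid s,a)$ is a polynomial of degree at most $b\ge1$ in the same $k\ge1$ real features of $(s,a)$. Then the MDP has an exact factorization of order $(nqb)^{O(k)}$.*

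*Proof.* If $k\ge n$, then $\mathrm{srk}(\mathbf P)\le|S|\le q^k$. Otherwise, use the functions $z_{iv}$ above. Counting monomials in the features gives $h(\sigma)\le(nqb\sigma)^k$ for every integer $\sigma$. Put $N=C_1(nqb)^2$ and $H=N^{27k}$, where the integer constant $C_1$ is large enough that $N\ge\max(64,8\log H)$. Then $h(N^{26})\le H$.

Split $X$ into at most $H$ parts by zero pattern, as in Proposition 3, and drop the zero functions. Apply Proposition 4 to each part with a single group. The cells and translates cut the matrix of products into $H^{O(1)}$ blocks of the form (6). By Proposition 1, each has nonnegative rank at most $6H$. In both cases, rewards are included as in Theorem 2. $\square$

When the network is sparse, low rank forces many rows to coincide.

**Proposition 6.** *In a factored MDP with binary variables, each with at most $k\ge1$ parents, every $\mathbf P^a$ has at most $\mathrm{rk}(\mathbf P^a)^k$ distinct rows. For each $k$, equality occurs for arbitrarily large ranks.*

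*Proof.* Let $X=S$ and $z_i(s)=p_i(1\mid s,a)$. Then $V(2)$ is the column space of $\mathbf P^a$. Each $z_i$ takes at most $2^k$ values. By Lagrange interpolation, $V(2^k)$ contains the indicator of every class of equal rows. The number of classes is therefore at most $h(2^k)\le h(2)^k$.

For equality, take $j$ disjoint groups of $k$ variables. In each group, let one variable have a success probability that is an injective function of the group's current values, and let the others be fair coins. The rank is $2^j$ and there are $2^{jk}$ distinct rows. $\square$

So, for fixed $k$, an exact stochastic factorization of $\mathbf P^a$ saves only a polynomial amount over merging equal rows. In a dense network the saving is unbounded: the case $j=1$ has stochastic rank two and $2^k$ distinct rows.

### 4.3 Limits of the Result

**Proposition 7.**

*(i) For every $j\ge1$, there is a factored Markov process with binary variables, rank $d=3^j$, and stochastic rank $4^j>d^{1.26}$.*

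*(ii) Suppose each $s'_i$ may also depend on $s'_{i-1}$. Then for every $n\ge2$ there is a process with $n$ binary variables, rank three, and stochastic rank at least $\log(n+1)$.*

*Proof.* For (i), arrange the states of two bits in the cycle $00,01,11,10$. Let the process stay put or advance one position with equal probability. Each row fixes one bit and makes the other a fair coin, so the process is factored. Its rank is three.

The $j$-fold Kronecker power is factored and has rank $3^j$. Its diagonal is positive, and $p_{st}p_{ts}=0$ whenever $s\ne t$. In a decomposition into nonnegative rank-one terms, no term can therefore be positive at two diagonal positions. So $4^j$ terms are needed.

For (ii), take a convex polygon with $n+1$ vertices. The matrix of distances from its vertices to the lines of its edges has rank three, and its rows have distinct supports. Normalize the rows to obtain distributions on $\{0,\dots,n\}$. Assign them to the $2^n$ states, using each at least once.

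Encode the outcome $i$ as the string $1^i0^{n-i}$. Every distribution on these strings can be generated with each bit depending only on the preceding one. In a factorization of order $m$, the support of each row is a union of supports of rows of $\mathbf K$. Hence $2^m\ge n+1$. $\square$

## 5. Related Work

This section compares the results with earlier work and identifies the borrowed techniques.

### 5.1 Rank and Nonnegative Rank

The two ranks coincide when the rank is at most two (Cohen & Rothblum, 1993). Beyond that they can be very far apart. Kwan et al. (2020) construct $n\times n$ matrices in which their ratio is $n^{1-o(1)}$. In reinforcement learning, Agarwal et al. (2020) exhibit MDPs of rank $d$ that need $2^{\Omega(\sqrt d)}$ latent states. Theorem 2 shows that no such separation is possible for factored dynamics with bounded domains.

The log-rank conjecture of Lovász and Saks (1988) is equivalent to a quasi-polynomial bound on the nonnegative rank of Boolean matrices in terms of their rank. Theorem 1 proves a stronger bound for a different class of matrices, and no consequence for that conjecture is claimed.

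### 5.2 Linear Dependence Among Product Distributions

The closest earlier work concerns the ordinary rank of families of product distributions. Gordon and Schulman (2021) study the transpose of $\mathbf Z$ under the name *Hadamard extension*. Their invariant-subspace argument underlies the treatment of the functions with $e_i=0$ in Proposition 3.

The splitting theorem of Lovitz and Petrov (2021, Thm. 4) implies that the rows of a factored $\mathbf P$ fall into families whose ranks $d_j$ sum to $d$, with at most $d_j-1$ marginals varying in the $j$th family. This gives $\mathrm{srk}(\mathbf P)\le q^{d-1}$. To the author's knowledge, no better bound in terms of $d$ and $q$ was available.

### 5.3 Techniques

The sets $B(\sigma)$ are an elementary form of generic initial ideals (Eisenbud, 1995, Section 15.9). The count of zero patterns is the argument of Rónyai et al. (2001). Step 1 of Proposition 4 and the choice of the sets $G_\ell$ use Ruzsa's covering argument and dissociated sets (Tao & Vu, 2006). The expectation that the logarithmic image of an algebraic set is nearly piecewise linear comes from tropical geometry (Bieri & Groves, 1984). The maximal-volume basis in Proposition 1 is classical, and the support arguments in Proposition 7 are standard (Fiorini et al., 2013).

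## 6. Conclusion

Being factored does make an MDP easier to factorize. When the next-state variables are conditionally independent and have bounded domains, rank $d$ guarantees an exact stochastic factorization of order $d^{O(\log\log d)}$, from which PISF computes an optimal policy.

The result has three limitations. It concerns exact rank and says nothing about models that are only close to low rank. It is an existence theorem with large constants, and it does not provide a way to build the factorization from the network without enumerating the states. Finally, the worst-case order for binary variables lies between $d^{1.26}$ and $d^{O(\log\log d)}$, and whether it is polynomial remains open.
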